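# Drug holidays beat the target-cell ceiling for small inocula in cell-based tissues of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-cell-limited model with reproduction number $R>1$, no finite antiviral treatment leaves more than a fraction $1/R$ of the cells uninfected. In this work the same control problem is studied for discrete cells on an infinite transitive graph. The drug still acts equally on all cells, its schedule is fixed in advance, and it cannot eradicate the virus.

The main result covers every such graph of polynomial growth of degree at least two, and every drug able to make a spreading infection subcritical. As the inoculum tends to zero, a finite treatment with two doses and $J$ drug holidays loses at most a fraction $\theta+\gamma^J$ of the cells. Here $\theta$ is the percolation probability at any chosen supercritical dose, and $\gamma<1$ depends only on the graph. The loss and the mean viral peak can therefore be made arbitrarily small whenever critical percolation has no infinite cluster.

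In contrast, long fixed-dose treatments asymptotically obey the ceiling on lattices of large range. On nonamenable Cayley graphs, every finite treatment of a spreading infection loses a fixed fraction of the cells. The schedules constructed are extremely long and are not clinical proposals.

**Keywords:** In-host acute infection model, Viral rebound, Drug holidays, Percolation.

## 1. Introduction

Target-cell-limited models are a standard description of acute viral infections [1]. Perez et al. [2] used them to ask what an antiviral can achieve, given that it must eventually be withdrawn. Their answer is a ceiling: the final fraction of uninfected cells cannot exceed $U^*=1/R$. Strong doses end in a rebound, soft doses let the infection overshoot, and an intermediate "Goldilocks" dose approaches $U^*$. The same ceiling governs finite interventions in the SIR model [3, 4], also under a constraint on the peak [5].

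Tissues, however, consist of discrete cells that infect nearby cells. Infections of this kind are described by percolation [6, 7], and the protection left by a first wave depends on the network [8]. Timed quarantines can immunize the hubs of a heterogeneous network [9]. On spatial networks, simulations show that the immunity left by an uncontrolled wave can be weaker than that of random immunization [10]. Results on self-destructive percolation show that removing a barely supercritical cluster has a strong effect on planar lattices [11], but not in high dimension [12].

This work shows that a spatially uniform, open-loop schedule can make the infection build its own barriers, without hubs and without planarity. A dose just too weak to stop the virus lets plaques grow while killing few of their cells. A short drug holiday then burns the rim of each plaque and seals off its interior. A strong dose thins out the remaining foci, and the procedure is repeated on a larger scale. The main difficulty is that each round takes place among the scars of the earlier ones, and must still protect a fixed fraction of the tissue at risk.

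Packing sets of widely separated sizes recalls the quasi-tilings of Ornstein and Weiss [13], although here the sets cannot be placed by hand. Replacing passage times by a deterministic distance through concentration follows [14, 15]. The main percolation input is the local uniqueness theorem of Contreras, Martineau and Tassion [16].

The article is organized as follows. Section 2 presents the model and Section 3 describes its final states. Section 4 states the control results, and Section 5 proves the main one. Conclusions are given in Section 6. Appendix 1 states the results used from the literature, and Appendix 2 contains the remaining proofs.

### 1.1. Notation

The tissue $G$ is an infinite, connected, vertex-transitive graph of finite degree $\Delta$. Its vertices are called cells, and $o$ is a fixed cell. The graph distance is $d(\cdot,\cdot)$ and $B(x,n)$ is the closed ball.

We say that $G$ has *polynomial growth* if $|B(o,n)|$ lies between two positive multiples of $n^D$, for some integer $D\ge2$. The main example is $G_L$, the lattice $\mathbb Z^D$ in which cells are neighbours when their sup-distance is at most $L$.

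## 2. Review of the UIV model and its cell-based version

With the number of cells normalized to one, the controlled model of [2] is
$$\dot U=-\beta(1-\eta)UV,\qquad \dot I=\beta(1-\eta)UV-\delta I,\qquad \dot V=pI-cV. \tag{2.1}$$
Here $\eta(t)\in[0,\eta_{\max}]$ is the antiviral efficacy, and $R=\beta p/(c\delta)$.

In the cell-based version, each cell is infected at time $0$ independently with probability $\varepsilon>0$. These cells are the *seeds*. If cell $x$ is infected at time $\tau(x)$, we set $U_x(t)=\mathbf 1_{t<\tau(x)}$ and $I_x(t)=e^{-\delta(t-\tau(x))}\mathbf 1_{t\ge\tau(x)}$. The local viral load obeys
$$\dot V_x=\frac p\Delta\sum_{y\sim x}I_y-cV_x,\qquad V_x(0)=0. \tag{2.2}$$
An uninfected cell becomes infected at rate $\beta(1-\eta(t))V_x(t)$. Thus virus production is deterministic and infection events are random. Taking expectations and replacing $\mathbb E[U_xV_x]$ by $\mathbb EU_x\,\mathbb EV_x$ gives (2.1).

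A *finite treatment* is a deterministic, piecewise constant function $\eta$ that vanishes after some time $t_f$. We call $1-\eta(t)$ the *level*, and we write $a=1-\eta_{\max}$ for the lowest available level. The outcomes of interest are
$$U_\infty=\mathbb P(\tau(o)=\infty),\qquad \hat V=\sup_t\mathbb EV_o(t).$$

## 3. Characterization of the final states

### 3.1. Percolation representation

Let $A(\alpha)=\beta p\int_0^\alpha e^{-\delta u-c(\alpha-u)}du$. This function is bounded, positive for $\alpha>0$ and exponentially decaying, and its integral is $R$.

Give each edge an independent Poisson process of *attempts* $(\alpha,\mu)\in(0,\infty)\times[0,1]$, with intensity $\Delta^{-1}A(\alpha)\,d\alpha\,d\mu$. We call $\alpha$ the age and $\mu$ the mark. If $y$ is the endpoint infected first, the attempt is made at time $\tau(y)+\alpha$. It infects the other endpoint if that cell is still uninfected and $\mu$ does not exceed the current level. This reproduces the rates of Section 2.

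Starting from a given cell, the expected number of self-avoiding paths of $k$ edges carrying attempts of total age at most $t$ is at most
$$(\|A\|_\infty t)^k/k!. \tag{3.1}$$
Hence the state of a cell at a finite time depends on finitely many edges, and the process is well defined.

An edge is *$b$-open* if it carries an attempt with mark at most $b$, and *open* if it is $1$-open. The $b$-open edges form Bernoulli bond percolation with parameter $1-e^{-bR/\Delta}$. Let $\theta(b)$ be the probability that the $b$-cluster of $o$ is infinite, and let $b_c$ be the critical level. We assume throughout that $b_c<1$, so that the untreated virus spreads in the host.

### 3.2. Virus rebound

As in (2.1), a finite treatment cannot end in an unstable state.

**Property 3.1 (Rebound).** *Let $G$ have polynomial growth or be a Cayley graph. Under any finite treatment, almost surely, every infinite open cluster of cells uninfected at $t_f$ is eventually infected in full.*

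*Proof.* Let $\mathcal K$ be the cluster of $o$ among the cells uninfected at $t_f$. If $\mathcal K$ is infinite, then infinitely many of its cells attain its minimal distance to the seeds. Otherwise, every cell of $\mathcal K$ could send unit mass to this finite set, contradicting the mass-transport principle (F7).

Fix $j$. Let $\mathcal F_n$ be generated by the history up to $t_f$ and by all edges except those inside the balls $B(x,j)$, where $x$ ranges over the seeds outside $B(o,n)$. These $\sigma$-fields increase to the full one.

Suppose that infinitely many cells of $\mathcal K$ are within distance $j$ of a seed. Then, for each $n$, revealed open edges of $\mathcal K$ join $o$ to one of these balls. Continue along a geodesic towards its seed, up to the first cell infected by time $t_f$.

Given $\mathcal F_n$, each of these at most $j$ edges independently carries an attempt of age greater than $t_f$, with a fixed probability $q_0>0$. If they all do, $o$ is infected. So $\mathbb P(\tau(o)=\infty\mid\mathcal F_n)\le1-q_0^j$ for all $n$. Lévy's zero–one law concludes the proof. ∎

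## 4. Control

The control objectives are those of [2]: to maximize $U_\infty$ and to minimize $\hat V$.

### 4.1. First control objective: maximizing the final fraction of uninfected cells

**Definition 4.1 (Holiday treatment).** A *$(b,J)$-holiday treatment* starts at a time $t_i\ge0$ and consists of $J$ rounds, followed by a final interval at level $a$. Each round has an interval at level $a$, then an interval at level $b$, and then a drug holiday at level $1$.

The next theorem is the main contribution of the work.

**Theorem 4.2 (Holiday treatments).** *Let $G$ have polynomial growth. There is $\gamma\in(0,1)$, depending only on $G$, with the following property. Let $a<b_c<b\le1$, $J\ge1$ and $t_i\ge0$ be fixed. For all small $\varepsilon$ there is a $(b,J)$-holiday treatment starting at $t_i$, with $t_f$ bounded by a power of $1/\varepsilon$, such that*
$$1-U_\infty\le\theta(b)+\gamma^J+o(1)\qquad(\varepsilon\to0).$$

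The roles of the potency, the schedule and the geometry are summarized next.

**Theorem 4.3 (Treatment scenarios).** *Assume $b_c<1$.*

1. *Potent drug. Let $G$ have polynomial growth and let $a<b_c$. For each $\zeta\in(0,1/2)$ and all small $\varepsilon$, a finite treatment with $O(\log(1/\zeta))$ holidays gives $U_\infty\ge1-\theta(b_c)-\zeta$.*
2. *Weak drug. If $a>b_c$, every treatment gives $U_\infty\le1-\theta(a)<1$.*
3. *Fixed dose. Fix $R>1$ and $D\ge2$. On $G_L$, apply any constant level $b_L$ during $[0,t_f]$. Then*
$$\limsup_{L\to\infty}\ \limsup_{\varepsilon\to0}\ \limsup_{t_f\to\infty}\ U_\infty\le1/R.$$
4. *Expanding tissue. If $G$ is a nonamenable Cayley graph, there is $\zeta_0>0$ such that $U_\infty\le1-\zeta_0$ for every finite treatment and every $\varepsilon>0$.*

*Proof.* Item 1 follows from Theorem 4.2 and the right-continuity of $\theta$. For item 2, every infinite $a$-cluster contains a seed, and attempts with mark at most $a$ are never blocked. Items 3 and 4 are proved in Appendix 2. ∎

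**Remark 4.4.** When $\theta(b_c)=0$, item 1 gives $\sup U_\infty\to1$ as $\varepsilon\to0$, so no ceiling is left. The identity $\theta(b_c)=0$ holds for symmetric finite-range lattices on $\mathbb Z^2$ [17]. A recent preprint [18] proves it for all quasi-transitive graphs with critical probability below one. Neither result is used in our proofs. On $G_L$, (F5) gives $\theta(b_c)\to0$ as $L\to\infty$ in every dimension.

**Remark 4.5.** Patient A of [2] has $R\approx7.4$, so the ceiling is about $14\%$. Take $\eta_{\max}=0.9$ and $bR=1.02$ on $G_L$, for instance with $D=3$. By (F5), $\theta(b)<0.04$ for large $L$. With enough holidays and a small enough inoculum, more than $95\%$ of the cells survive.

### 4.2. Second control objective: minimizing the virus peak

Since $\mathbb EI_o(t)\le1-U_\infty$, equation (2.2) gives $\hat V\le(p/c)(1-U_\infty)$. The treatments of Theorem 4.2 therefore serve both objectives.

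## 5. Construction of the holiday treatment

Fix the data of Theorem 4.2 and let $\ell=\lfloor\varepsilon^{-1/(2D)}\rfloor$. Constants $C$, and those implicit in $O(\cdot)$, may depend on everything except $\varepsilon$. The constants $C_1$ and $C_2$ depend only on $G$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\ell^{-j})$ for every $j$. By transitivity and a union bound, such an event then holds simultaneously around all cells of $B(o,\ell^C)$, for any fixed $C$. All times and distances below are bounded by powers of $\ell$, and "every cell" is understood in this sense.

By the decay of $A$, (3.1), (F1) and (F2), the following hold w.o.p., with $v=e^2\|A\|_\infty$.

- **(B1)** Every attempt has age at most $\ell$, and every $a$-cluster has diameter at most $\ell$.
- **(B2)** Along every self-avoiding path of $k\ge\ell$ edges, any choice of one attempt per edge has total age at least $k/v$.
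- **(B3)** Around every cell, the existence and uniqueness properties in (F2) hold at both levels $b$ and $1$.

### 5.1. Stages and their geometry

A *stage* is a schedule whose level equals $a$ forever after some time $s$. We write $\tau$ for its infection times, $Z$ for the set of cells ever infected, and $S$ for the complement of $Z$.

**Definition 5.1 (Sparse stage).** Let $\lambda\ge30$ be a constant and let $\ell^{3D}\le m\le\ell^C$. A stage is *$(m,\lambda)$-sparse* if $s\le m$ and, w.o.p., every connected component of $Z^+=\{x:d(x,Z)\le\lambda\ell\}$ has diameter at most $m$.

For a sparse stage put
$$M=2m^2,\qquad K=m^{D+2},\qquad N=m^{10D}.$$
The following terms will be used.

- The *hull* of a finite connected set $\Gamma$ is the complement of the infinite component of $G\setminus\Gamma$. This component is unique by (F3).
- A cell is *free* if it lies in no hull of a component of $Z^+$ of diameter at most $m$.
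- A cell $u\in S$ is *anchored* if a $b$-open path in $S$ leads from $u$ out of $B(u,10m)$. It is *exposed* if an open path in $S$ does so.
- $T(u,u')$ is the least total age of a path in $S$ from $u$ to $u'$, using attempts with mark at most $b$.
- For $u\in S$, $\chi(u)$ is the latest time at which $u$ receives an attempt with mark at most $b$ from a cell of $Z$. It is $-\infty$ if there is no such attempt.

By (B1), w.o.p. all infections and attempts have taken place by time $s+\ell|B(o,\ell)|+\ell\le2m$. The same holds for the process restricted to a ball. By (B2), $\tau(x)$ therefore agrees w.o.p. with its value for the process restricted to $B(x,m^2)$.

Consequently, the properties "$u\in S$", "$u$ is anchored" and "$u$ is exposed", and the value $\chi(u)$, agree w.o.p. with functions of the seeds and edges in $B(u,M)$. We call these functions their *local versions*.

**Lemma 5.2.** *In a sparse stage, the following hold w.o.p.*

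1. *Every path of diameter greater than $4m$ contains a free cell.*
2. *If $y$ is within distance $(\lambda-20)\ell$ of a free cell, and a $b$-open path leads from $y$ out of $B(y,5\ell)$, then $y$ is anchored.*
3. *Every ball of radius $10m$ contains an anchored cell, and anchored cells satisfy $T(u,u')\le K(1+d(u,u'))$. Any cell joined to an anchored cell by a $b$-open path in $S$ is anchored.*
4. *Suppose that a $b$-open path leads from $Z\cap B(o,m)$ out of $B(o,20m)$, and that the level is at least $b$ between the infection of any of its cells and time $s$. Then $B(o,M)$ contains an anchored cell $u$ with $\chi(u)>s$.*

*Proof.* A set inside $B(x,m)$ has its hull inside $B(x,2m)$. Indeed, a cell farther away lies on a bi-infinite geodesic, and the two halves of that geodesic cannot both meet $B(x,m)$.

The hulls of two components of $Z^+$ are nested if one component lies in the hull of the other. Otherwise they are disjoint and non-adjacent. Hence a connected set of non-free cells lies in one maximal hull, which proves item 1. Also, the outer boundary of a maximal hull $H$ consists of free cells.

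We next use the parity argument of [19]. Suppose that the boundary edges of $H$ split into two nonempty parts at distance greater than the constant $g$ of (F3). Both $H$ and its complement are connected, so some cycle uses exactly one edge of each part. By (F3), some cycle of length at most $g$ then meets the first part an odd number of times. This cycle crosses the boundary an even number of times, so it also meets the second part, a contradiction.

One can therefore go around any maximal hull through free cells, with steps of length at most $g+2\le\ell$. So any two free cells are linked by such a chain, within distance $4m+1$ of a geodesic between them.

If $d(x,Z)>10\ell$, (B3) provides a $b$-open path $P_x\subset S$ from $B(x,\ell)$ to distance $10\ell$ from $x$. For two such cells at distance at most $\ell$, (B3) joins their paths inside $B(x,5\ell)$. Hence the paths $P_z$, for $z$ free, all lie in one $b$-cluster of $S$. By item 1 this cluster meets every ball of radius $10m$, so its cells are anchored.

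In item 2, $y$ is joined to $P_y$. A geodesic from $y$ to the free cell stays at distance greater than $20\ell$ from $Z$, so $P_y$ belongs to the same cluster.

For item 3, the path that anchors $u$ contains a free cell $z$ within distance $5m$ of $u$, and there it is joined to $P_z$. Thus two anchored cells at distance at most $30m$ are joined in $S$ inside a ball of radius $60m$. The total age is at most $\ell|B(o,60m)|\le K$. Chaining along a geodesic gives the bound on $T$. The last assertion holds because all anchored cells belong to the cluster found above.

In item 4, the path contains a free cell, which is anchored by item 2. Go backwards from it to the first cell $y\in Z$, and let $u\in S$ be the successor of $y$. Then $u$ is anchored. The edge $yu$ carries an attempt with mark at most $b$, and this attempt was blocked. It was therefore made after time $s$. ∎

### 5.2. Passage times in the scarred tissue

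Let $f(x,y)$ be the minimum of $T(u,u')$ over anchored $u\in B(x,10m)$ and $u'\in B(y,10m)$. Let $\rho(x,y)$ be its smallest median. The function $\rho$ is deterministic, symmetric and invariant under the automorphisms of $G$.

**Lemma 5.3.** *In a sparse stage, w.o.p. $|f(x,y)-\rho(x,y)|\le N^6$ whenever $d(x,y)\le N^{10}$.*

*Proof.* The coordinates of the probability space are the seed indicators and the edge processes. Let $\Omega$ be the event that, throughout $B(x,N^{11})$, (B2) and Lemma 5.2(3) hold and the local versions are correct.

For $\omega\in\Omega$, an optimal path has $O(KN^{10})$ edges, and all its cells are anchored. Let $Q(\omega)$ be the set of coordinates within distance $M$ of this path. Then $|Q(\omega)|=O(KM^DN^{10})$.

Suppose that $\omega'\in\Omega$ differs from $\omega$ in $k$ coordinates of $Q(\omega)$. Outside $k$ balls of radius $M+1$, the path is still anchored and has the same ages. Whenever it enters one of these balls, skip to its last exit from that ball.

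At most $k$ skips are needed, each of length $O(M)$. Merge consecutive skips and bridge the gaps in $\omega'$ by Lemma 5.2(3), replacing an endpoint by a nearby anchored cell if necessary. This gives
$$f(\omega')\le f(\omega)+CKMk.$$

All the sets $Q(\omega)$ lie in one finite set of coordinates. Applying (F4) to the projections on that set gives, for every $t$,
$$\mathbb P(\Omega,\ f\le t)\,\mathbb P(\Omega,\ f\ge t+N^6)\le\exp\Big(-\frac{N^{2}}{CK^3M^{D+2}}\Big)\le e^{-N/C}.$$
Take $t=\rho$ and $t=\rho-N^6$. ∎

For cells at mutual distances at most $N^{10}$, Lemmas 5.2 and 5.3 give
$$\rho(x,z)\le\rho(x,y)+\rho(y,z)+O(N^6),\qquad \rho(x,y)\le K\,d(x,y)+O(N^6). \tag{5.1}$$
They also give $T=\rho+O(N^6)$ between anchored cells, w.o.p. By (B2), if $\rho(x,y)$ or $T(x,y)$ is $O(N^9)$, then so is $d(x,y)$. These estimates thus cover all the pairs used below.

### 5.3. One round of treatment

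For $t\ge s$ define
$$\psi(t)=\mathbb P\big(B(o,M)\text{ contains an anchored }u\text{ with }\chi(u)>t\big).$$
A sparse stage is *active* if $\psi(s)\ge1/m$. Let $X$ be the event that $o$ is exposed.

**Lemma 5.4.** *There is $\gamma<1$, depending only on $G$, such that the following holds. To any active $(m,\lambda)$-sparse stage with $\lambda\ge60$, one round can be appended so that:*

1. *the new stage is active and $(m',\lambda-30)$-sparse, with $m'=N^{10}$;*
2. *its exposure event $X'$ satisfies $\mathbb P(X')\le\gamma\,\mathbb P(X)+o(1)$;*
3. *the probability that a cell of $B(o,10\ell)$ is infected during the new holiday is $o(1)$.*

*Proof.* Primes refer to the new stage. The proof is divided into six steps.

***Step 1: choice of the durations.*** Let $W(t)=|\{y:\rho(o,y)\le t\}|$. We have $W(N^8)\ge1$ and $W(100N^9)=O(N^{9D})$. Hence some $r_0=100^jN^8\in[N^8,N^9]$ satisfies
$$W(100r_0)\le100^{10D}\,W(r_0). \tag{5.2}$$
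Otherwise, multiplying the ratios would give $W(100N^9)\ge N^{10D}$. The constant in (5.2) does not depend on the earlier rounds, and this is what makes $\gamma$ uniform.

Let $\mathcal N$ be a maximal set of cells at mutual distances greater than $M$. Its elements are called net points. Put
$$n(x,t)=|\{z\in\mathcal N:\rho(x,z)\le t\}|,\qquad \bar n=\max_xn(x,50r_0).$$
The balls $B(z,M/2)$ around net points are disjoint, and the balls $B(z,M)$ cover $G$. By (5.1),
$$\bar n\,|B(o,M/2)|\le W(100r_0),\qquad n(o,2r_0)\,|B(o,M)|\ge W(r_0).$$
Together with (5.1) and (5.2), this gives
$$m\le\bar n\le C_1\,n(o,2r_0). \tag{5.3}$$

Let $h=N^7$ and $w=N^{15/2}$. By the pigeonhole principle, there is $r\in[5r_0,6r_0]$ such that
$$|\{z\in\mathcal N:|\rho(o,z)-r|\le w\}|=O(\bar n\,w/r_0)=o(\bar n). \tag{5.4}$$

The function $\psi$ is continuous, because each finite value $\chi(u)$ is one of countably many sums of ages, all with continuous laws. Moreover $\psi(s)\ge1/m$, while $\psi(2m)$ is smaller than any power of $1/\ell$. So there is $t_0\in(s,2m)$ with
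$$\psi(t_0)=1/(2\bar n).$$
The round uses level $a$ until $t_0$, level $b$ until $t_1=t_0+r$, and level $1$ until $s'=t_1+h$.

***Step 2: the plaques do not percolate.*** Call $u\in S$ a *source* if $\chi(u)>t_0$, and a *live source* if it is also anchored. Call $z\in\mathcal N$ *occupied* if $B(z,M)$ contains a live source. This event has probability $1/(2\bar n)$, and its local version depends only on $B(z,2M)$.

Link two occupied points when their $\rho$-distance is at most $20r_0$. Consider a shortest chain between two points, and suppose that it has $2\ell$ links. Its even-indexed points are at pairwise $\rho$-distance greater than $20r_0$, so their local events are independent. Consecutive even-indexed points are at $\rho$-distance at most $50r_0$.

The expected number of such sequences from a given point is at most $(1/2+o(1))^\ell$. Hence, w.o.p.,
$$\text{every linked cluster of occupied points has diameter }O(\ell N^9)=o(m'). \tag{5.5}$$

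***Step 3: location of the infection.*** Define
$$\varphi(x)=\min\Big(10r_0,\ \min_{u\text{ live source}}\rho(x,u)\Big).$$
By (5.1),
$$|\varphi(x)-\varphi(y)|\le K\,d(x,y)+O(N^6). \tag{5.6}$$

The two stages agree until $t_0$. After that time, the old stage uses only attempts with mark at most $a$, which are never blocked. So $\tau'\le\tau$ on $Z$, and $S'\subset S$.

Each source $u$ is infected by time $\chi(u)\le2m$. Indeed, the attempt defining $\chi(u)$ comes either from a cell infected by $t_0$, and then its time is unchanged, or from a cell $y$ with $t_0<\tau'(y)\le\tau(y)$. In both cases it falls in $(t_0,\chi(u)]$, where the level is $b$.

The following statements hold w.o.p.

**(a)** *An anchored cell $y$ with $\varphi(y)\le r+2h/3$ is infected by time $t_0+\varphi(y)+O(N^6)$.*

To see this, follow an optimal path from the nearest live source. Its cells are uninfected at $t_0$, and the level is at least $b$ during $(t_0,s']$.

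**(b)** *A cell $y\in S$ infected by time $t_1$ is joined to a source by a $b$-open path in $S$. Either that source is not live and $\tau'(y)\le K$, or $y$ is anchored and $\varphi(y)\le\tau'(y)-t_0+O(N^6)$.*

Trace the infection of $y$ back to its last entry into $S$. The entry point $u$ is a source, since $\tau'\le\tau$ on $Z$. If $u$ is live, use $T(u,y)\le\tau'(y)-t_0$. Otherwise the $b$-cluster of $u$ in $S$ lies in $B(u,10m)$, and it is fully infected by time $2m+\ell|B(o,10m)|\le K$.

**(c)** *The $b$-cluster in $S$ of a source that is not live stays at distance greater than $(\lambda-20)\ell$ from the free cells.*

Sources are adjacent to $Z$, so this follows from items 2 and 3 of Lemma 5.2.

**(d)** *Every cell $y$ infected after $t_1$ satisfies $|\varphi(y)-r|\le w/2$.*

Let $y_0$ be the last cell in the chain of infection of $y$ that is infected by $t_1$. By (B1), $\tau'(y_0)\ge t_1-\ell>K$. So $y_0$ is anchored, and (a) and (b) give $\varphi(y_0)=r+O(N^6)$. By (B1) and (B2), $d(y_0,y)=O(h)$. Since $Kh=o(w)$, (5.6) proves the claim.

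If a cell of $B(o,10\ell)$ is infected during the holiday, (d) shows that one of the points counted in (5.4) is occupied. This has probability $o(1)$, which proves item 3.

***Step 4: the holiday builds a barrier.*** We claim that w.o.p. no open path in $S'$ joins $\{\varphi\le r\}$ to $\{\varphi\ge r+h\}$.

Suppose that one does. By (5.6) and Lemma 5.2(1), it contains a free cell $z$ with $\varphi(z)=r+h/2+O(N^6)$. The path also leaves $B(z,5\ell)$. This ball lies in $S$, and by (b) and (c) none of its cells is infected at time $t_1$.

By (B3), some $z_1\in B(z,\ell)$ starts a $b$-open path reaching distance $10\ell$ from $z$. This cell is anchored. By (a), it is infected by time $t_1+h/2+O(N^6)$.

Uniqueness at level $1$ in (B3) joins $z_1$ to $z$ by an open path inside $B(z,5\ell)$. The total age of that path is at most $\ell|B(o,5\ell)|\le m$. Since all its cells are uninfected at $t_1$, the attempts needed to traverse it fall within the holiday. Hence $z$ is infected, contradicting $z\in S'$.

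***Step 5: the new stage is sparse.*** Clearly $s'\le m'$. By (b) and (d), the set $Z'$ is contained in the union of $Z$, the clusters of the sources that are not live, and $\{\varphi\le r+w\}$.

By (c), a free cell within distance $(\lambda-30)\ell$ of $Z'$ must be that close to the third set. It is then within $\rho$-distance $7r_0$ of an occupied point.

Take a path in the $(\lambda-30)\ell$-neighbourhood of $Z'$. By Lemma 5.2(1), its successive free cells are at distance at most $4m+2$. The corresponding occupied points are therefore linked. By (5.5), the path has diameter at most $m'$, as required. The same argument bounds the diameter of every connected component of $\{\varphi<r+h\}$ by $m'$.

***Step 6: exposure decreases and the infection stays active.*** Let $E$ be the event that some net point $z$ with $\rho(o,z)\le2r_0$ is occupied. On $E$ we have $\varphi(o)<r$. By Steps 4 and 5, w.o.p. no open path in $S'$ can then lead from $o$ out of $B(o,10m')$. Thus $X'\subset X\setminus E$ w.o.p.

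By polynomial growth, $\mathcal N$ can be split into $C_2$ classes, each with mutual distances greater than $4M$. Discard the $O(1)$ net points within distance $4M$ of $o$. By (5.3), one class still contains at least $\bar n/(2C_1C_2)$ of the points defining $E$.

Their local events are independent of each other and of the local version of $X$. With $\gamma=e^{-1/(4C_1C_2)}$, we obtain
$$\mathbb P(X\setminus E)\le\gamma\,\mathbb P(X)+o(1),\qquad \mathbb P(E)\ge1-\gamma-o(1).$$
The first inequality proves item 2.

On $E$, w.o.p. there is a live source in $Z'\cap B(o,m')$. By Lemma 5.2(3), a $b$-open path in $S$ leads from it out of $B(o,20m')$. The cells of this path are uninfected at $t_0$, and the level is at least $b$ during $(t_0,s']$. Lemma 5.2(4), applied to the new stage, gives $\psi'(s')\ge1-\gamma-o(1)\ge1/m'$. This completes item 1. ∎

### 5.4. Proof of Theorem 4.2

The initial stage has level $1$ until $s=t_i$. Take $m=\ell^{3D}$ and $\lambda=30(J+1)$.

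By (B1) and (B2), w.o.p. every cell of $Z$ is within distance $2\ell$ of a seed. A chain of $\ell$ distinct seeds with steps $O(\ell)$, starting near a given cell, has probability at most $(C\varepsilon\ell^D)^\ell$. Since $\varepsilon\ell^D\to0$, the components of $Z^+$ have diameter $O(\ell^2)$ w.o.p. So the stage is sparse.

With probability $\varepsilon\theta(b)\ge2/m$, the cell $o$ is a seed with an infinite $b$-cluster. By Lemma 5.2(4), the stage is active.

Apply Lemma 5.4 $J$ times. The last stage has scale $m_J=\ell^{3D(100D)^J}$, and $o$ is exposed in it with probability at most $\gamma^J+o(1)$. End the treatment at $t_f=2m_J$.

Suppose that $o\in Z$ in this last stage. Then one of the following occurs.

- The $b$-cluster of $o$ leaves $B(o,10\ell)$. This has probability $\theta(b)+o(1)$.
- A cell of $B(o,10\ell)$ is infected by time $t_i$. This has probability $O(\varepsilon\ell^D)+o(1)=o(1)$.
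- A cell of $B(o,10\ell)$ is infected after $t_i$ by an attempt with mark greater than $b$, hence during a holiday. This has probability $o(1)$, by Lemma 5.4(3).

Suppose instead that $o\in S$ and $o$ is not exposed. Its open cluster in $S$ then lies in $B(o,10m_J)$. Every open edge leaving this cluster leads to $Z$, and w.o.p. all attempts on these edges have been made and blocked by $t_f$. So $o$ is never infected, whatever happens after the drug is withdrawn.

Adding the estimates gives $1-U_\infty\le\theta(b)+\gamma^J+o(1)$. ∎

## 6. Conclusions and future works

The finite-time control problem of [2] has been studied for discrete cells and a small random inoculum. The main conclusions are the following.

1. Rebounds remain unavoidable wherever the uninfected tissue still percolates.
2. On tissues of polynomial growth, a drug able to make the infection subcritical can reduce the loss to nearly $\theta(b_c)$. The schedule is uniform in space and uses no measurements during treatment.
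3. Discreteness alone does not remove the ceiling. Long fixed doses asymptotically obey it on lattices of large range, and nonamenable Cayley graphs impose a positive loss under every finite schedule.

The tissue is infinite, and the model omits pharmacokinetics, immunity and cell regeneration. The durations depend on the parameters and are far beyond clinical time scales. Natural open questions are the least duration needed to exceed $1/R$, and the case of amenable graphs of superpolynomial growth.

## Appendix 1: Results used from the literature

Here $q$ is the parameter of Bernoulli bond percolation and $q_c$ is its critical value.

**(F1)** On a transitive graph with $q<q_c$, the probability that the cluster of $o$ leaves $B(o,n)$ decays exponentially in $n$. This is the theorem of Menshikov and of Aizenman and Barsky; see [20].

**(F2)** [16, Proposition 1.3] Let $G$ have polynomial growth and let $q>q_c$. For large $\ell$, the following two properties hold with probability at least $1-e^{-\sqrt{10\ell}}$.

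- An open path leads from $B(o,\ell)$ to distance $10\ell$ from $o$.
- Any two cells of $B(o,2\ell)$ that are joined to the complement of $B(o,5\ell)$ are joined to each other inside $B(o,5\ell)$.

**(F3)** [16, proof of Lemma 2.1] A transitive graph of polynomial growth with $D\ge2$ has one end. There is a constant $g$ such that every cycle is a sum modulo two of cycles of length at most $g$.

**(F4)** Let $\mathcal A,\mathcal B$ be events in a product of finitely many probability spaces. Suppose that each $\omega\in\mathcal B$ has a set of at most $n$ coordinates, in at least $k$ of which every $\omega'\in\mathcal A$ differs from $\omega$. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-k^2/(4n)}$. This is a special case of the convex distance inequality [14].

**(F5)** [21] Let $\sigma(x)$ be the survival probability of a branching process with Poisson$(x)$ offspring. On $G_L$, if $q\Delta\to x$ as $L\to\infty$, the percolation probability tends to $\sigma(x)$.

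**(F6)** Consider a sparse random graph with finitely many types and an irreducible kernel. The fraction of vertices in its largest component tends in probability to the survival probability of the associated branching process. The fraction in the second largest tends to zero [22].

**(F7)** [23] Cayley graphs and transitive graphs of polynomial growth satisfy the mass-transport principle. For an invariant random transport, the expected masses sent and received by $o$ are equal.

**(F8)** [24] On a nonamenable Cayley graph, supercritical Bernoulli percolation $\omega$ contains a nonempty random subgraph $\omega'$ with positive edge-isoperimetric constant, such that $(\omega,\omega')$ has an invariant law.

**(F9)** [25] A $\{0,1\}$-valued field on $\mathbb Z^D$ with a fixed range of dependence, and marginals tending uniformly to one, dominates an independent field with density tending to one.

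## Appendix 2: Fixed doses and expanding tissues

*Proof of Theorem 4.3(3).* Pass to a subsequence with $b_L\to b$, and let $\xi=1-\sigma(bR)$. Every infinite $b_L$-cluster contains a seed. By (F5), the probability that $o$ is uninfected at $t_f$ is therefore at most $\xi+o(1)$ in the stated limits. If $\xi R\le1$, we are done.

Otherwise we adapt the block argument of [26]. Fix $\xi_1\in(1/R,\xi)$. Choose $j$ such that the Poisson$(bR)$ process has total size at most $j$ with probability greater than $\xi_1$. Tile $\mathbb Z^D$ by cubes of side $\lfloor\kappa L\rfloor$, with $\kappa$ small, and group them into boxes of $k^D$ cubes.

Call a box *rich* if, in each of its cubes, a fraction at least $\xi_1$ of the cells is uninfected at $t_f$. A box is rich whenever both of the following hold:

- no seed is within distance $j$ of it;
- in each cube, a fraction at least $\xi_1$ of the cells has a $b_L$-cluster of size at most $j$.

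As $L\to\infty$, the clusters of two distinct cells, explored up to size $j+1$, converge to independent branching processes. By Chebyshev's inequality, the sufficient condition has probability tending to one. Its range of dependence, measured in boxes, is bounded. By (F9), the rich boxes dominate an independent field with density tending to one.

Condition on the history up to $t_f$. The edges between uninfected cells are still unexplored. In each cube of a rich box, select a fraction $\xi_1$ of its cells, up to rounding, among the uninfected ones. Keep only the edges between pairs of cubes all of whose cells are mutual neighbours.

This gives a random graph as in (F6). Away from the boundary of the box, its mean degree is $x=\xi_1R(1-O(\kappa))>1$. Its branching process is a symmetric branching random walk killed outside the box. The survival probability, averaged over the cubes, tends to $\sigma(x)$ as $k\to\infty$. Indeed, the walk is supercritical in a large fixed box, and on survival the unrestricted walk reaches arbitrarily many particles.

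Apply (F6) to each rich box and to the union of two adjacent rich boxes. With conditional probability tending to one, the giant components have the predicted size and adjacent ones are joined. These events have bounded range of dependence, so (F9) applies again. Hence a given box contributes its giant component to an infinite open cluster of uninfected cells, with probability tending to one.

By Property 3.1, these cells are eventually infected. Average over the box, and then let $k\to\infty$, $\kappa\to0$ and $\xi_1\to\xi$. This gives
$$\limsup U_\infty\le\xi\,(1-\sigma(\xi R))\le1/R,$$
since $x(1-\sigma(x))\le1$ for every $x$. ∎

*Proof of Theorem 4.3(4).* Let $\omega$ be the graph of open edges. Take $\omega'$ from (F8), conditionally independent of the infection process given $\omega$. Choose $\iota>0$ such that the event "$o\in\omega'$ and $\omega'$ has isoperimetric constant at least $\iota$" has probability $\pi>0$. Neither $\iota$ nor $\pi$ depends on $\varepsilon$ or on the treatment.

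By Property 3.1, the cells that are never infected span only finite components of $\omega'$. When the isoperimetric constant is at least $\iota$, each such component $F$ has at least $\iota|F|$ edges leading to infected cells.

In that case, let every cell of $F$ spread unit mass evenly over those edges, towards their infected endpoints. Each infected cell receives at most $\Delta/\iota$. By (F7),
$$\pi-(1-U_\infty)\le\frac\Delta\iota\,(1-U_\infty).$$
So $\zeta_0=\pi\iota/(\iota+\Delta)$ has the required property. ∎
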